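\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asm}[thm]{Assumption}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\e}{\mathbf{e}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\RR}{\mathcal{R}^\star_T}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Regret for Prediction in Marginally Stable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online prediction of an unknown, marginally stable linear dynamical
system whose perturbations are bounded but otherwise arbitrary. Let $d$ be the
state dimension, $m$ the input dimension, and $r$ the size of the largest Jordan
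block. Ghai, Lee, Singh, Zhang and Zhang proved regret
$\tilde O(T^{(2r+1)/(2r+2)})$ and asked whether this rate is optimal. Logarithmic
regret has since been obtained when the system is known or has real spectrum. We
show that a reweighted least-squares algorithm, given no information about the
system, has regret $O((dr+m)\ln T)$ plus a term independent of $T$, whatever the
spectrum. We determine the minimax coefficient of $\ln T$ up to an absolute
constant, and up to relative error $4/d$ when there is an input. For fixed $r$ and
system constants, the additive term is $O(d^{2r+1})$, which is also optimal. For
unweighted least squares we prove that $T^{(2r+1)/(2r+2)}$ is the exact rate.
Finally, under partial observation we obtain $O(\ln^2T)$ regret against the best
Luenberger predictor without knowing the model, settling a case left open by Pai
and Zheng. All the upper bounds rest on a structural lemma: a regularizer
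independent of $T$ makes the leverage of every state small, however large the
states become.
\end{abstract}

\section{Introduction}

A learner watches the trajectory of a linear dynamical system (LDS)
\begin{equation}\label{e:lds}
x_t=Ax_{t-1}+Bu_{t-1}+\xi_t
\end{equation}
and must forecast each state before it appears. The matrices $A$ and $B$ are
unknown, and an adversary chooses the bounded inputs $u_t$ and perturbations
$\xi_t$. The data need not determine $A$ and $B$, so we judge the learner by its
\emph{regret}: the amount by which its total squared error exceeds that of the
forecasts $Ax_{t-1}+Bu_{t-1}$.

If $A$ has eigenvalues on the unit circle, with Jordan blocks of size $r$, the state
can grow like $t^r$. The usual guarantees for online regression scale with the
square of the largest label, and then say nothing. Ghai, Lee, Singh, Zhang and
Zhang~\cite{GLSZZ} showed that online least squares nevertheless has regret
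$\tilde O(T^{(2r+1)/(2r+2)})$. Their first open question asks whether this rate can
be improved, even for diagonalizable $A$, where it is $\tilde O(T^{3/4})$.

Pai and Zheng~\cite{PZ} recently showed that regret is logarithmic if the learner is
supplied with a \emph{hint}, a preliminary forecast whose error stays bounded. They
construct hints when the system is known, and when it is unknown but has real
spectrum. They leave open the case of an unknown system with complex eigenvalues on
the unit circle. An undamped oscillator of unknown frequency is the simplest
example.

We determine the optimal regret with no restriction on the spectrum beyond marginal
stability. When the system constants are $O(1)$, our algorithm has regret
\[
O\big((dr+m)\ln T+d\,(8d)^{2r}\big).
\]
It is proper, it needs neither hints nor knowledge of $T$, $r$ or any norm bound,
and it costs essentially the same as recursive least squares. Lower bounds against
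all learners match the first term, and match the second for each fixed $r$. The
algorithm uses the weights of Moroshko and Crammer~\cite{MC}, which in our setting
all lie in $[1,2]$. This small reweighting matters: with equal weights, least
squares has worst-case regret $\Omega(T^{(2r+1)/(2r+2)})$ for every value of the
regularizer. Thus the exponent in~\cite{GLSZZ} is exact for the algorithm studied
there, although the problem admits logarithmic regret.

The same argument applies when the state is only partially observed. There it gives
the $O(\ln^2T)$ rate that~\cite{PZ} obtained with knowledge of the model, now for
every unknown marginally stable system.

\paragraph{Paper structure.}
Section~\ref{s:setting} sets up the problem and the algorithm, and
Section~\ref{s:related} discusses earlier work. The theorems are stated in
Section~\ref{s:results} and their proofs are outlined in Section~\ref{s:outline}.
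Appendix~\ref{a:reg} analyzes the algorithm on arbitrary data, and
Appendix~\ref{a:lev} proves the structural lemma.
Appendices~\ref{a:main}--\ref{a:partial} prove the four main theorems.

\section{Problem setting and algorithm}\label{s:setting}

We write $\nm{\cdot}$ for the Euclidean and operator norms, $\nm{\cdot}_F$ for the
Frobenius norm, $(a;b)$ for stacked vectors, and $\e_i$ for the standard basis
vectors. Signals are zero at negative times.

\subsection{Online regression and leverage}

In round $t=0,\dots,T-1$, the learner receives a regressor $z_t$, predicts
$\hat y_{t+1}$, and then sees $y_{t+1}$. Its regret against a matrix $\Theta$ is
\[
R_T(\Theta)=\sum_{t=0}^{T-1}\nm{\hat y_{t+1}-y_{t+1}}^2
-\sum_{t=0}^{T-1}\nm{\Theta z_t-y_{t+1}}^2 .
\]
\emph{Online least squares} (OLS) with regularizer $\mu>0$ predicts $\Theta_tz_t$,
where $\Theta_t$ minimizes
$\mu\nm{\Theta}_F^2+\sum_{s<t}\nm{\Theta z_s-y_{s+1}}^2$. The \emph{leverage}
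$z_t^\top(\mu I+\sum_{s<t}z_sz_s^\top)^{-1}z_t$ measures how far this prediction
extrapolates from the earlier data.

Algorithm~\ref{alg} changes OLS in two ways. Following~\cite{MC}, it gives a sample
of leverage $\ell$ the weight $1/(1-\ell)$. It also doubles the regularizer whenever
the leverage exceeds a threshold $\ep$. One may always take $\ep=1/2$; smaller
values serve only to sharpen the leading constant.

\begin{algorithm}[ht]
\caption{Leverage-weighted least squares with a doubling regularizer}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} threshold $\ep\in(0,1/2]$. Set $\mu=1$ and $V_0=0$.
\For{$t=0,1,2,\dots$}
\State Receive $z_t$. While $z_t^\top(\mu I+V_t)^{-1}z_t>\ep$, double $\mu$.
\State Set $\mu_t=\mu$, \ $\ell_t=z_t^\top(\mu_tI+V_t)^{-1}z_t$, \ and
$w_t=1/(1-\ell_t)$.
\State Set $\Theta_t=\argmin_\Theta\big(\mu_t\nm{\Theta}_F^2
+\sum_{s<t}w_s\nm{\Theta z_s-y_{s+1}}^2\big)$.
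\State Predict $\hat y_{t+1}=\Theta_tz_t$, observe $y_{t+1}$, and set
$V_{t+1}=V_t+w_tz_tz_t^\top$.
\EndFor
\end{algorithmic}
\end{algorithm}

Each round requires a rank-one update of an inverse matrix, and each doubling
requires one fresh inversion. On an LDS, the number of doublings will be bounded
independently of $T$.

\subsection{Prediction in fully-observed systems}

For the system~\eqref{e:lds} with $x_t\in\R^d$ and $u_t\in\R^m$, take
$z_t=(x_t;u_t)$ and $y_t=x_t$. Then $\Theta_t=(A_t,B_t)$ is an estimate of the
dynamics, and the quantity to be bounded is $R_T(A,B)$, as in~\cite{GLSZZ}. We allow
$m=0$.

\subsection{Prediction in partially-observed systems}

Here the learner sees the inputs and the outputs $y_t=Cx_t+\eta_t\in\R^n$, but not
the states. We use the benchmark of~\cite{PZ}, extended to allow inputs. The
\emph{Luenberger predictor} with gain $L$ is
\[
\hat x_0=0,\qquad \hat x_{t+1}=(A-LC)\hat x_t+Ly_t+Bu_t,\qquad
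\hat y^L_t=C\hat x_t .
\]
For $\kappa\ge1$ and $\gamma\in(0,1]$, let $\mathcal L_{\kappa,\gamma}$ consist of
the gains with $\nm{L}\le\kappa$ and $\nm{(A-LC)^k}\le\kappa(1-\gamma)^k$ for all
$k\ge0$. We run Algorithm~\ref{alg} on windows of length $H$:
\begin{equation}\label{e:window}
z_t=(o_t;o_{t-1};\dots;o_{t-H+1}),\qquad o_t=(y_t;u_t).
\end{equation}

\subsection{Marginal stability and the growth exponent}

We call $A$ \emph{marginally stable} if its spectral radius is at most $1$. In
Jordan coordinates, a coordinate has \emph{depth} $j$ if it is the $j$th from the
bottom of its block. Such a coordinate can grow like $t^j$, so its sum of squares
can reach order $T^{2j+1}$. If the blocks have sizes $r_1,r_2,\dots$, these
exponents add up to
\[
\nu(A)=\sum_i r_i(r_i+2).
\]
Let $\nu(d,r)$ be the largest value of this sum in dimension $d$ with all
$r_i\le r$. By convexity it is attained with $\lfloor d/r\rfloor$ blocks of size $r$
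and one block for the remainder. For $r\le d$ it follows that
\begin{equation}\label{e:nu}
dr/2+2d\le\nu(d,r)\le d(r+2),\qquad \nu(d,r)-\nu(d-1,r)\le 2r+1 .
\end{equation}

\section{Related work}\label{s:related}

\paragraph{Adversarial perturbations.}
The closest papers are~\cite{GLSZZ} and~\cite{PZ}. From the first we take the idea
of writing the current state as a combination of earlier states plus a small
remainder. There the coefficients are bounded in $\ell_1$, by $O(d)$, through a
volume argument. We need their $\ell_2$ norm to be below $1$, and use a different
construction. The second paper builds on regression with hints (see
also~\cite{JC}). Its hints come from an observer for a known model, or from the
polynomial $(z^2-1)^r$ when the spectrum is real. The recent polylogarithmic bounds
of Marsden and Hazan~\cite{MH} and of Ran-Milo, Assos and Hazan~\cite{RAH} allow
complex eigenvalues, but assume bounded observations.

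\paragraph{Stochastic perturbations.}
For nonexplosive autoregressions with nondegenerate martingale noise, Lai and
Wei~\cite{LW} showed that leverages tend to zero almost surely. Wei~\cite{Wei}
related the accumulated prediction error of least squares to the log-determinant of
the design. Our structural lemma is a deterministic, finite-time counterpart of the
first result. Polylogarithmic regret against the Kalman filter is proved
in~\cite{GLSZZ,TP}.

\paragraph{Filtering.}
Removing marginal modes by a linear filter is a recurring device; see
\cite{SBR,GLSZZ,TP,PZ}. The filter we use pairs each zero with a nearby pole, and is
known in signal processing as a constrained notch filter~\cite{Neh}. It appears only
in our analysis, so the learner never needs the eigenvalues.

\paragraph{Online regression.}
The forecaster of Vovk~\cite{Vovk} and Azoury and Warmuth~\cite{AW} has logarithmic
regret scaled by the largest squared label. The weighted algorithm of Moroshko and
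Crammer~\cite{MC} replaces this scale by the losses of the comparator. Its weights
exist only when every leverage is less than $1$. Ensuring this through a bound on
$\nm{z_t}^2$ would require a regularizer of order $T^{2r}$ in our problem.
Appendix~\ref{a:reg} is essentially their analysis, adapted to vector labels and an
increasing regularizer. What is new in our upper bound is that a constant
regularizer suffices on LDS trajectories. The adversary in our logarithmic lower
bound is in the spirit of Vovk's~\cite{Vovk}, but it must also keep all residuals
bounded while the regressors grow.

\section{Our results}\label{s:results}

\subsection{Fully-observed LDS}

Our hypotheses are those of~\cite[Assumption 4.1]{GLSZZ}.

\begin{asm}\label{asm}
In~\eqref{e:lds}:
\begin{itemize}
\item $\nm{x_0}\le C_0$, and $\nm{u_t}\le C_u$ and $\nm{\xi_t}\le C_\xi$ for all $t$;
\item $A=SJS^{-1}$ is marginally stable, where $J$ is a complex Jordan matrix with
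blocks of size at most $r$, and $\nm{S}\nm{S^{-1}}\le C_A$;
\item $\nm{B}\le C_B$ and $\nm{(A,B)}_F\le R$.
\end{itemize}
Put $G=\max\{C_0,\,C_BC_u+C_\xi\}$ and $\Gamma=\max\{1,\,C_AG+C_u\}$.
\end{asm}

\begin{thm}[Logarithmic regret under adversarial perturbations]\label{t:main}
Under Assumption~\ref{asm}, Algorithm~\ref{alg} satisfies, for every $T\ge1$,
\[
R_T(A,B)\le\frac{C_\xi^2}{1-\ep}
\Big[(\nu(A)+m)\ln T+d\ln(1+2\Gamma^2)+2C_u^2\Big]
+\frac{8\,\Gamma^2R^2}{\ep}\Big(\frac{4d}{\ep}\Big)^{2r}.
\]
\end{thm}

\begin{rem}
The coefficient of $\ln T$ does not involve $C_0$, $C_A$, $C_B$, $C_u$ or $R$. The
bound holds on every trajectory, so it covers adaptive adversaries. For the same
reason it improves the dependence on $T$ in the high-probability bound
$\mathrm{poly}((\ln T)^r)$ for martingale noise in~\cite[Theorem 4.4]{GLSZZ}.
\end{rem}

Since $\nm{A}\le2C_A$, we always have $\nm{(A,B)}_F^2\le d(4C_A^2+C_B^2)$. This
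gives a simpler form.

\begin{cor}\label{c:main}
If $C_0,C_A,C_B,C_u,C_\xi=O(1)$ and $\ep=1/2$, then
$R_T(A,B)=O((dr+m)\ln T+d(8d)^{2r})$. For diagonalizable $A$, this is
$O((d+m)\ln T+d^3)$.
\end{cor}

The corresponding bound for diagonalizable $A$ in~\cite{GLSZZ} is
$O((d+m)^{3.5}\,d\,T^{3/4}\ln^3T)$.

\subsection{Minimax regret}

Fix $d,m,r$ and the constants in Assumption~\ref{asm}. An \emph{instance} is a
choice of $A$, $B$, $x_0$, $(u_t)$ and $(\xi_t)$ satisfying the assumption. Let
$\RR$ be the infimum over learners of the supremum over instances of
$\E R_T(A,B)$. The learners may be randomized and improper, and may know $T$ and all
the constants.

\begin{thm}[Both terms are necessary]\label{t:lower}
Let $d\ge r+1$, $C_A\ge4$, $R^2\ge2d$, and $C_0,C_B,C_u,C_\xi>0$.
\begin{enumerate}
\item[(a)] If $m\ge1$, then
\[
\nu(d-1,r)+m\le\liminf_{T\to\infty}\frac{\RR}{C_\xi^2\ln T}
\le\limsup_{T\to\infty}\frac{\RR}{C_\xi^2\ln T}\le\nu(d,r)+m .
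\]
If $m=0$, the same holds with the left side replaced by $\nu(d-1,r)-2(d-1)$, which
is at least $dr/2$.
\item[(b)] For every $m\ge0$ and $T\ge d$,
\[
\RR\ge C_\xi^2\left(\frac{\lfloor d/(r+1)\rfloor^{2r+1}}{(4r+2)(r!)^2}-d\right).
\]
\end{enumerate}
\end{thm}

By~\eqref{e:nu}, the minimax coefficient of $\ln T$ is $\Theta(C_\xi^2(dr+m))$. For
$m\ge1$, the ratio of the two ends in (a) is at least $1-4/d$. Part (b) shows that
the power $d^{2r+1}$ in Corollary~\ref{c:main} cannot be lowered. At $d=2r(r+1)$ it
gives $\RR\ge C_\xi^2(4^r/3-d)$, so no learner has regret polynomial in $d$, $r$ and
$\ln T$ jointly.

\subsection{The exact rate of unweighted least squares}

\begin{thm}[Exact exponent for OLS]\label{t:ols}
Let $\alpha=\frac{2r+1}{2r+2}$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{asm}, if $T\ge(4d)^{2r+2}$, then OLS with
$\mu=\Gamma^2T^\alpha/d$ satisfies
\[
R_T(A,B)\le\big(2\Gamma^2R^2/d+4dC_\xi^2\big)T^\alpha .
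\]
\item[(b)] For each $r\ge1$ there are $c_r>0$ and $T_r$ with the following property.
For all $T\ge T_r$ and all $\mu>0$, there is an instance with $d=r+1$, $m=0$ and
$C_0=C_A=C_\xi=1$ on which OLS with regularizer $\mu$ has regret at least
$c_rT^\alpha$. Its matrix $A$ depends only on $r$.
\end{enumerate}
\end{thm}

For constants of order $1$, part (a) reads $O(dT^\alpha)$, compared with
$O((d+m)^4d^2r^2T^\alpha\ln^3T)$ in~\cite[Theorem 4.2]{GLSZZ}.

\subsection{Partially-observed LDS}

\begin{thm}[Competing with Luenberger predictors without a model]\label{t:partial}
Suppose Assumption~\ref{asm} holds, $\nm{C}\le C_C$, and $\nm{\eta_t}\le C_\eta$ for
all $t$. Let $T\ge2$. Run Algorithm~\ref{alg} with $\ep=1/2$ on the
regressors~\eqref{e:window}, where $H\ge\gamma^{-1}(r+1)\ln T$. Then, simultaneously
for all $L\in\mathcal L_{\kappa,\gamma}$,
\[
\sum_{t=1}^T\nm{\hat y_t-y_t}^2-\sum_{t=1}^T\nm{\hat y^L_t-y_t}^2
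\le C'H\big[(n+m)\,r\ln T+n(8d)^{2r}\big],
\]
where $C'$ is a polynomial of absolute degree in
$C_0,C_A,C_B,C_C,C_u,C_\xi,C_\eta,\kappa$ and $1/\gamma$. With the smallest
admissible $H$, the regret is $O(\ln^2T)$.
\end{thm}

To choose $H$, the learner needs only $T$ and an upper bound on $r/\gamma$.

\section{Outlines of main proofs}\label{s:outline}

\subsection{Why the weights help}

Adding a sample with weight $w$ and leverage $\ell$ raises the optimal value of a
least-squares problem by the squared prediction error divided by $\ell+1/w$. With
$w=1$, the learner pays $1+\ell$ times this increase. The surcharge falls on its own
errors, which an adversary can concentrate in the rounds of highest leverage. With
$w=1/(1-\ell)$, the learner pays exactly the increase. The surcharge $w-1$ now falls
on the comparator's squared errors, which are at most $C_\xi^2$, and
$\sum_t(w_t-1)$ is controlled by a log-determinant. It remains to show that the
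regularizer stops doubling.

\subsection{LDS states have small leverage}

\begin{lem}[Structural lemma]\label{l:lev}
Under Assumption~\ref{asm}, let $z_t=(x_t;u_t)$. For all $t\ge0$, $\mu>0$ and
$0<h\le1/(4d)$,
\[
z_t^\top\Big(\mu I+\sum_{s<t}z_sz_s^\top\Big)^{-1}z_t
\le 3dh+\frac{\Gamma^2}{\mu h^{2r}} .
\]
\end{lem}

If $z_t=\sum_ka_kz_{t-k}+v$, the leverage is at most $\sum_ka_k^2+\nm{v}^2/\mu$. The
characteristic polynomial of $A$ gives such a representation with $v$ bounded, but
its coefficients can be exponentially large. We instead use the coefficients of
\[
\prod_{i=1}^d\frac{1-\lambda_i\zeta}{1-\varrho\lambda_i\zeta}
=1-\sum_{k\ge1}a_k\zeta^k,\qquad\varrho=\frac{1-h}{1+h},
\]
where the $\lambda_i$ are the eigenvalues of $A$. Each factor has modulus at most
$1+h$ on the unit circle, so Parseval's identity gives $\sum_ka_k^2=O(dh)$. The
numerator cancels the poles of the system. The new poles are at distance $\Omega(h)$
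from the circle, which leaves a remainder of size $O(h^{-r})$. Taking $h$ of order
$1/d$ leads to Theorem~\ref{t:main}, and taking $h=T^{-1/(2r+2)}$ leads to
Theorem~\ref{t:ols}(a).

\subsection{Lower bounds}

In each construction, one part of the state is a marginally stable \emph{driver},
and the other part holds the labels of a regression on it. For
Theorem~\ref{t:lower}(a), one input excites all the Jordan blocks of the driver at
resonance, so the log-determinant grows as fast as possible. For
Theorem~\ref{t:lower}(b), a signal of size about $t^r$ reaches a new coordinate in
each round, where it is multiplied by an unknown sign. For Theorem~\ref{t:ols}(b),
the adversary first correlates the noise with a very small state, so that OLS learns
a large spurious coefficient. It then raises that state quickly.

\subsection{Partial observation}

The filter is scalar and time-invariant, so it commutes with $C$ and with delays.
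The structural lemma therefore extends to windows of outputs, at the cost of a
factor $H$ in the regularizer. Truncating the Luenberger predictor gives a linear
comparator with bounded residuals.

\section{Conclusion}

Under bounded adversarial perturbations, the minimax regret for an unknown
marginally stable system grows like $C_\xi^2(dr+m)\ln T$. Reweighted least squares
attains this rate, while unweighted least squares has polynomial regret however its
regularizer is chosen. Exponential dependence on the Jordan block size cannot be
avoided, but it can be confined to a term that does not grow with time.
Appendix~\ref{a:open} lists what remains open.

\appendix

\section{Regret of weighted least squares}\label{a:reg}

Nothing in this appendix uses the dynamics. We begin with a standard identity.

\begin{lem}\label{l:step}
Let $F(\Theta)=\mu\nm{\Theta}_F^2+\sum_{s<t}w_s\nm{\Theta z_s-y_{s+1}}^2$, with
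$\mu>0$ and all $w_s>0$. Let $\hat\Theta$ be its minimizer and
$\Sigma=\mu I+\sum_{s<t}w_sz_sz_s^\top$. For any $z$, $y$ and $w>0$, with
$\ell=z^\top\Sigma^{-1}z$,
\[
\min_\Theta\big(F(\Theta)+w\nm{\Theta z-y}^2\big)-\min_\Theta F(\Theta)
=\frac{\nm{\hat\Theta z-y}^2}{\ell+1/w}.
\]
\end{lem}

\begin{proof}
The case $z=0$ is clear, so let $\ell>0$. We have
$F(\hat\Theta+\Delta)=F(\hat\Theta)+\nm{\Delta\Sigma^{1/2}}_F^2$. By Cauchy--Schwarz
in each row, the minimum of $\nm{\Delta\Sigma^{1/2}}_F^2$ subject to $\Delta z=v$ is
$\nm{v}^2/\ell$. The left side is therefore
$\min_v\big(\nm{v}^2/\ell+w\nm{v+\hat\Theta z-y}^2\big)$, which equals the right
side.
\end{proof}

Summing with unit weights shows that OLS, with leverages $\ell_t$, satisfies
\begin{equation}\label{e:ridge}
\sum_{t<T}\frac{\nm{\hat y_{t+1}-y_{t+1}}^2}{1+\ell_t}
=\min_\Theta\Big(\mu\nm{\Theta}_F^2+\sum_{t<T}\nm{\Theta z_t-y_{t+1}}^2\Big).
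\end{equation}

\begin{lem}[After~\cite{MC}]\label{l:reg}
For any data and any $\Theta$, Algorithm~\ref{alg} satisfies
\[
R_T(\Theta)\le\mu_{T-1}\nm{\Theta}_F^2
+\frac{\max_{t<T}\nm{\Theta z_t-y_{t+1}}^2}{1-\ep}\,
\ln\det\Big(I+2\sum_{t<T}z_tz_t^\top\Big).
\]
\end{lem}

\begin{proof}
Fix the weights produced by the algorithm. They satisfy $1\le w_t\le1/(1-\ep)\le2$.
Let $F_t^*(\mu)$ be the minimum of
$\mu\nm{\Theta}_F^2+\sum_{s<t}w_s\nm{\Theta z_s-y_{s+1}}^2$. It is nondecreasing in
$\mu$, and $F_0^*=0$. Put $\mu_{-1}=1$. Since $\ell_t+1/w_t=1$, Lemma~\ref{l:step}
gives
\[
\nm{\hat y_{t+1}-y_{t+1}}^2=F^*_{t+1}(\mu_t)-F^*_t(\mu_t)
\le F^*_{t+1}(\mu_t)-F^*_t(\mu_{t-1}).
\]
The total loss is thus at most $F^*_T(\mu_{T-1})$, and so
\[
R_T(\Theta)\le\mu_{T-1}\nm{\Theta}_F^2+\sum_{t<T}(w_t-1)\nm{\Theta z_t-y_{t+1}}^2 .
\]
Now $w_t-1\le w_t\ln w_t\le(\ln w_t)/(1-\ep)$. Because $\mu_t\ge1$,
\[
w_t=1+w_t\ell_t\le1+w_tz_t^\top(I+V_t)^{-1}z_t=\frac{\det(I+V_{t+1})}{\det(I+V_t)} .
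\]
Hence $\sum_{t<T}\ln w_t\le\ln\det(I+V_T)$. Finally,
$V_T\preceq2\sum_{t<T}z_tz_t^\top$.
\end{proof}

\section{LDS states have small leverage}\label{a:lev}

\subsection{The state is a small $\ell_2$ combination of earlier states}

\begin{lem}\label{l:filter}
Let $A$ be as in Assumption~\ref{asm}, and let $0<h\le1/(4d)$. There are real
numbers $a_1,a_2,\dots$ such that:
\begin{enumerate}
\item[(i)] $\sum_ka_k^2\le3dh$;
\item[(ii)] $1+\sum_k|a_k|\le1/h$;
\item[(iii)] if $x_t=Ax_{t-1}+g_t$ for $t\ge0$, with $x_{-1}=0$ and $\nm{g_t}\le G$,
then
\[
\Big\lVert x_t-\sum_{k=1}^ta_kx_{t-k}\Big\rVert\le C_AGh^{-r}\qquad(t\ge0).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Put
\[
\tau=1+h,\qquad\varrho=\frac{1-h}{1+h},\qquad\beta=\frac{2+h}{2-h},\qquad
\varphi(\omega)=\frac{1-\omega}{1-\varrho\omega}.
\]
Since $h\le1/4$, we have $\tau\le\beta\le1+8h/7$, and so
$\beta^d\le e^{2/7}\le4/3$.

For $0<b<1/\varrho$, the real M\"obius map $\varphi$ sends the disk $|\omega|\le b$
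to the disk whose diameter joins $\varphi(b)$ and $\varphi(-b)$. We compute
$\varphi(1)=0$, $\varphi(-1)=\tau$, $\varphi(\tau)=-1$ and $\varphi(-\tau)=\beta$.
Therefore
\begin{equation}\label{e:mob}
|\varphi(\omega)|\le\tau\ \text{ for }|\omega|\le1,\qquad
|\varphi(\omega)|\le\beta\ \text{ for }|\omega|\le\tau .
\end{equation}
Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$, with algebraic
multiplicity, and define
\[
P(\zeta)=\prod_{i=1}^d\varphi(\lambda_i\zeta)=1-\sum_{k\ge1}a_k\zeta^k .
\]
The $a_k$ are real because $A$ is real. Since $\varrho\tau=1-h$, the function $P$ is
analytic in a neighborhood of the disk $|\zeta|\le\tau$.

\emph{Part (i).} By Parseval's identity and~\eqref{e:mob},
$1+\sum_ka_k^2\le\tau^{2d}\le e^{2dh}\le1+3dh$. The last step uses $dh\le1/4$.

\emph{Part (ii).} Let $f(\zeta)=\sum_kf_k\zeta^k$ be vector-valued and analytic near
$|\zeta|\le\tau$. Write $\mathcal M(f)$ for the root mean square of $\nm{f(\zeta)}$
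on $|\zeta|=\tau$; we use the same notation for matrices with the operator norm.
Cauchy--Schwarz and Parseval give
\begin{equation}\label{e:l1}
\sum_k\nm{f_k}\le\Big(\sum_{k\ge0}\tau^{-2k}\Big)^{1/2}\mathcal M(f)
=\frac{\tau}{\sqrt{h(2+h)}}\,\mathcal M(f).
\end{equation}
For $f=P$ we have $\mathcal M(P)\le\beta^d$, so the right side is at most
$(5/4)(4/3)/\sqrt{2h}\le1/h$.

\emph{Part (iii).} Let $K(\zeta)=P(\zeta)(I-\zeta A)^{-1}=\sum_kK_k\zeta^k$.
Multiplying generating functions gives
\[
x_t-\sum_{k=1}^ta_kx_{t-k}=\sum_{k=0}^tK_kg_{t-k}.
\]
It is enough to show that $\sum_k\nm{v^\top K_k}\le C_Ah^{-r}$ for each real unit
vector $v$.

Write $K=S\diag(K^{(1)},K^{(2)},\dots)S^{-1}$. For a Jordan block $\lambda I+N$ of
size $r_i$,
\[
K^{(i)}(\zeta)=\sum_{j=0}^{r_i-1}\frac{P(\zeta)}{(1-\lambda\zeta)^{j+1}}\,\zeta^jN^j .
\]
The factor $\varphi(\lambda\zeta)$ occurs at least $r_i$ times in $P$, so the
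displayed denominators cancel and $K^{(i)}$ is analytic near $|\zeta|\le\tau$. On
$|\zeta|=\tau$ we have $|1-\varrho\lambda\zeta|\ge h$. By~\eqref{e:mob} and
$\tau\le\beta$,
\[
\nm{K^{(i)}(\zeta)}
\le\sum_{j=0}^{r_i-1}\frac{\beta^{d-j-1}\tau^j}{|1-\varrho\lambda\zeta|^{j+1}}
\le\frac{\beta^{d-1}h^{1-r}}{(1-h)\,|1-\varrho\lambda\zeta|}.
\]
The mean of $|1-\varrho\lambda\zeta|^{-2}$ on this circle is
$1/(1-\varrho^2\tau^2|\lambda|^2)\le1/(h(2-h))$. Hence, for every block,
\[
\mathcal M(K^{(i)})\le M_0:=\frac{\beta^{d-1}h^{1-r}}{(1-h)\sqrt{h(2-h)}} .
\]
Split the row vector $v^\top S$ into pieces $v^{(i)}$ according to the blocks. Then
\[
\nm{v^\top K(\zeta)}^2\le\nm{S^{-1}}^2\sum_i\nm{v^{(i)}}^2\nm{K^{(i)}(\zeta)}^2,
\]
and averaging gives $\mathcal M(v^\top K)\le C_AM_0$. By~\eqref{e:l1},
\[
\sum_k\nm{v^\top K_k}\le\frac{C_A\beta^dh^{-r}}{(1-h)\sqrt{4-h^2}}
\le\frac{(4/3)\,C_Ah^{-r}}{(3/4)\sqrt{63/16}}\le C_Ah^{-r}.\qedhere
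\]
\end{proof}

\subsection{From the combination to leverage}

\begin{lem}\label{l:cs}
Suppose $z_t=\sum_{k=1}^ta_kz_{t-k}+v$, and let
$\Sigma=\mu I+\sum_{s<t}z_sz_s^\top$. Then
$z_t^\top\Sigma^{-1}z_t\le\sum_ka_k^2+\nm{v}^2/\mu$.
\end{lem}

\begin{proof}
For any vector $b$, Cauchy--Schwarz gives
$(b^\top z_t)^2\le\big(\sum_ka_k^2+\nm{v}^2/\mu\big)\,b^\top\Sigma b$. Take
$b=\Sigma^{-1}z_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lev}]
Apply Lemma~\ref{l:filter} with $g_0=x_0$ and $g_t=Bu_{t-1}+\xi_t$ for $t\ge1$. Let
$v=z_t-\sum_{k=1}^ta_kz_{t-k}$. Its state part has norm at most $C_AGh^{-r}$ by
(iii), and its input part has norm at most $C_u/h$ by (ii). So
$\nm{v}\le\Gamma h^{-r}$, and the claim follows from (i) and Lemma~\ref{l:cs}.
\end{proof}

\section{Proof of Theorem~\ref{t:main} (fully observed system)}\label{a:main}

\begin{lem}\label{l:det}
Under Assumption~\ref{asm}, with $z_t=(x_t;u_t)$,
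\[
\ln\det\Big(I+2\sum_{t<T}z_tz_t^\top\Big)
\le(\nu(A)+m)\ln T+d\ln(1+2\Gamma^2)+2C_u^2 .
\]
\end{lem}

\begin{proof}
By Fischer's inequality, the determinant is at most the product of those of the
state block and the input block. If $m\ge1$, the AM--GM inequality bounds the latter
by $(1+2TC_u^2/m)^m\le T^me^{2C_u^2}$.

For the state block, scale $S$ so that $\nm{S}=1$ and $\nm{S^{-1}}\le C_A$. With
$g_t$ as above, put $\tilde x_t=S^{-1}x_t=\sum_{k=0}^tJ^kS^{-1}g_{t-k}$ and
$X=\sum_{t<T}\tilde x_t\tilde x_t^*$. Then
\[
\det(I+2SXS^*)=\det(I+2X^{1/2}S^*SX^{1/2})\le\det(I+2X)\le\prod_{i=1}^d(1+2X_{ii}),
\]
where the last step is Hadamard's inequality. If coordinate $i$ has depth $j$, the
$i$th row of $J^k$ has norm at most $\sum_{l<j}\binom kl\le(k+1)^{j-1}$. So
$|(\tilde x_t)_i|\le\Gamma T^j$ for $t<T$, and
$1+2X_{ii}\le(1+2\Gamma^2)T^{2j+1}$. The exponents $2j+1$ sum to $\nu(A)$.
\end{proof}

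\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $h=\ep/(4d)$ and $\mu^*=(4/\ep)\Gamma^2h^{-2r}\ge1$. Since
$V_t\succeq\sum_{s<t}z_sz_s^\top$, Lemma~\ref{l:lev} shows that for $\mu\ge\mu^*$,
\[
z_t^\top(\mu I+V_t)^{-1}z_t\le3\ep/4+\ep/4=\ep .
\]
The regularizer is therefore doubled only when it is below $\mu^*$, and
\begin{equation}\label{e:mu}
\mu_t\le2\mu^*=\frac{8\Gamma^2}{\ep}\Big(\frac{4d}{\ep}\Big)^{2r}
\qquad\text{for all }t .
\end{equation}
The residuals of $\Theta=(A,B)$ have norm at most $C_\xi$. Substitute this,
\eqref{e:mu} and Lemma~\ref{l:det} into Lemma~\ref{l:reg}.
\end{proof}

\section{Proof of Theorem~\ref{t:lower} (minimax regret)}\label{a:lower}

The upper bound in (a) follows from Theorem~\ref{t:main} by letting $T\to\infty$ and
then $\ep\to0$. For the lower bounds we may assume that the learner is
deterministic. Indeed, on a fixed instance, replacing each prediction by its mean
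cannot increase the expected loss.

Both constructions use a real matrix $M$ that is unitarily similar to a Jordan
matrix with unimodular eigenvalues and blocks of size at most $r$. If $\nm{W}\le1$,
then
\begin{equation}\label{e:embed}
A=\begin{pmatrix}M&0\\WM&0\end{pmatrix}
=\begin{pmatrix}I&0\\W&I\end{pmatrix}
\begin{pmatrix}M&0\\0&0\end{pmatrix}
\begin{pmatrix}I&0\\-W&I\end{pmatrix}
\end{equation}
satisfies the Jordan-form condition of Assumption~\ref{asm} with $C_A=4$. We write
the state as $x_t=(p_t;q_t)$ accordingly.

\subsection{A resonant driver}

Split $d-1$ into $k=\lfloor(d-1)/r\rfloor\ge1$ blocks of size $r$ and, if needed,
one smaller block. Give the $k$ blocks distinct unimodular eigenvalues forming a
conjugation-closed set that avoids $-1$. Give the smaller block the eigenvalue $-1$.
Let $J_0$ be this Jordan matrix and $\Lambda$ its spectrum. Let $\tilde b$ have a
$1$ in the last coordinate of each block and zeros elsewhere.

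Let $U$ be the unitary matrix that acts as
$2^{-1/2}\left(\begin{smallmatrix}I&I\\-iI&iI\end{smallmatrix}\right)$ on each
conjugate pair of blocks, and as the identity on real blocks. Then $M=UJ_0U^*$ and
$b=cU\tilde b$ are real, where $c>0$ is a small constant. Also
$\nm{M}_F^2\le2(d-1)$.

If $m\ge1$, choose unimodular $\omega_2,\dots,\omega_m$ so that they and their
conjugates are all distinct and lie outside $\Lambda$. Set
\[
u_{t,1}=c\sum_{\lambda\in\Lambda}\lambda^t,\qquad
u_{t,i}=c(\omega_i^t+\bar\omega_i^t)\quad(i\ge2),\qquad
p_0=0,\qquad p_{t+1}=Mp_t+bu_{t,1}.
\]
If $m=0$, set $p_t=M^tb$. Fix $c$ so small that $\nm{u_t}\le C_u$ for all $t$ and
$\nm{b}\le\min\{1,C_0,C_B/2\}$.

Let $\phi_t=(p_t;u_t)$. Put $\nu_*=\nu(d-1,r)+m$ if $m\ge1$, and
$\nu_*=\nu(d-1,r)-2(d-1)$ if $m=0$. In the second case $\nu_*\ge kr^2\ge dr/2$,
since $d\le(k+1)r\le2kr$.

\begin{lem}\label{l:design}
Let $Z_t=\sum_{s<t}\phi_s\phi_s^\top$. For large $t$, the matrix $Z_t$ is
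invertible, $\ln\det Z_t=\nu_*\ln t+O(1)$, and $\phi_t^\top Z_t^{-1}\phi_t=O(1/t)$.
The implied constants may depend on everything except $t$.
\end{lem}

\begin{proof}
The claims are invariant under unitary changes of basis, so we work with
$\tilde\phi_t=(U^*p_t;u_t)$. Suppose $m\ge1$. The coordinate of depth $j$ in the
block of $\lambda$ has generating function
\[
\frac{c^2\zeta^j}{(1-\lambda\zeta)^j}\sum_{\lambda'\in\Lambda}\frac1{1-\lambda'\zeta}.
\]
The term $\lambda'=\lambda$ has coefficients $c^2\binom tj\lambda^{t-j}$. The other
terms have poles of order at most $j$, all on the unit circle, and contribute
$O(t^{j-1})$. If $m=0$, the same coordinate equals $c\binom t{j-1}\lambda^{t-j+1}$.

In both cases, coordinate $i$ of $\tilde\phi_t$ has the form
$t^{j_i}\big(\sum_\omega c_{i\omega}\omega^t+o(1)\big)$, where $\omega$ ranges over
a finite subset of the unit circle and $j_i=0$ for inputs. We have
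$\sum_i(2j_i+1)=\nu_*$. Among the coordinates of any one degree, the vectors
$c_i=(c_{i\omega})_\omega$ are nonzero and have disjoint supports.

Let $D_t=\diag(t^{j_i+1/2})$. For $|\omega|=1$, the quantity
$t^{-j-1}\sum_{s<t}s^j\omega^s$ tends to $1/(j+1)$ if $\omega=1$, and to $0$
otherwise by summation by parts. Hence
\[
D_t^{-1}\Big(\sum_{s<t}\tilde\phi_s\tilde\phi_s^*\Big)D_t^{-1}\longrightarrow Q,
\qquad Q_{ii'}=\frac{\sum_\omega c_{i\omega}\bar c_{i'\omega}}{j_i+j_{i'}+1}.
\]
This is the Gram matrix of the vector-valued polynomials $x\mapsto x^{j_i}c_i$ in
$L^2[0,1]$. They are linearly independent by the support property, so $Q\succ0$. The
claims follow because $(\det D_t)^2=t^{\nu_*}$ and
$\nm{D_t^{-1}\tilde\phi_t}^2=O(1/t)$.
\end{proof}

\subsection{The coefficient of $\ln T$}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:lower}(a)]
For $\theta=(\theta^p;\theta^u)\in\R^{d-1+m}$, consider
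\[
A_\theta=\begin{pmatrix}M&0\\(\theta^p)^\top&0\end{pmatrix},\qquad
B_\theta=\begin{pmatrix}b\,\e_1^\top\\(\theta^u)^\top\end{pmatrix},
\]
where $B_\theta$ is absent if $m=0$. Use~\eqref{e:embed} with
$W=(\theta^p)^\top M^{-1}$. There is a $\delta\in(0,1]$ such that these matrices
satisfy Assumption~\ref{asm} whenever $\nm{\theta}\le\delta$. A sequence $(p_t;q_t)$
with $q_0=0$ is then an admissible trajectory provided that
$|q_{t+1}-\theta^\top\phi_t|\le C_\xi$ for all $t<T$.

Fix $\sigma\in(0,C_\xi)$, and let $\mu>0$ be a constant chosen below. Put
$\Sigma_t=\mu I+Z_t$ and $\ell_t=\phi_t^\top\Sigma_t^{-1}\phi_t$. These are
deterministic. With independent uniform signs $\chi_t$, define $\theta_0=0$ and
\[
q_{t+1}=\theta_t^\top\phi_t+\sigma\chi_t,\qquad
\theta_{t+1}=\theta_t+\sigma\chi_t\Sigma_{t+1}^{-1}\phi_t .
\]
Then $\Sigma_{t+1}\theta_{t+1}=\Sigma_t\theta_t+q_{t+1}\phi_t$, so the $\theta_t$
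are the OLS iterates for the pairs $(\phi_t,q_{t+1})$. The instance will use
$\theta=\theta_T$ for a suitable sequence of signs.

\emph{Admissibility.} The Sherman--Morrison formula gives
$\Sigma_s^{-1}-\Sigma_{s+1}^{-1}
=(1+\ell_s)\Sigma_{s+1}^{-1}\phi_s\phi_s^\top\Sigma_{s+1}^{-1}$. Therefore
\[
\sum_{s\ge t}\Sigma_{s+1}^{-1}\phi_s\phi_s^\top\Sigma_{s+1}^{-1}\preceq\Sigma_t^{-1}.
\]
It follows that $\E\nm{\theta_T}^2\le\sigma^2(d+m)/\mu$. It also follows that
$(\theta_T-\theta_t)^\top\phi_t$ is a linear combination of the signs whose squared
coefficients sum to at most $\sigma^2\ell_t$. Now
$q_{t+1}-\theta_T^\top\phi_t=\sigma\chi_t-(\theta_T-\theta_t)^\top\phi_t$. By the
inequalities of Markov and Hoeffding, the instance is inadmissible with probability
at most
\[
\frac{\sigma^2(d+m)}{\mu\delta^2}
+2\sum_{t\ge0}\exp\Big(-\frac{(C_\xi-\sigma)^2}{2\sigma^2\ell_t}\Big).
\]
Each $\ell_t$ tends to $0$ as $\mu\to\infty$. By Lemma~\ref{l:design},
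$\ell_t=O(1/t)$ for large $t$, uniformly in $\mu$. Dominated convergence lets us fix
$\mu$, independently of $T$, so that this bound is at most $1/4$.

\emph{The learner's loss.} Let $\hat q_{t+1}$ be the last coordinate of the
learner's prediction. Then $\Delta_t=\hat q_{t+1}-\theta_t^\top\phi_t$ depends only
on $\chi_0,\dots,\chi_{t-1}$. The total loss is at least
\[
\sum_{t<T}(\Delta_t-\sigma\chi_t)^2=T\sigma^2-Y,\qquad
Y=\sum_{t<T}(2\sigma\chi_t\Delta_t-\Delta_t^2).
\]
Conditioning successively and using $\cosh x\le e^{x^2/2}$ gives
$\E e^{Y/(2\sigma^2)}\le1$. So $Y\ge2\sigma^2$ with probability at most $1/e$. Since
$1/4+1/e<1$, some sequence of signs yields an admissible instance on which the
learner loses at least $(T-2)\sigma^2$.

\emph{The comparator's loss.} The true system predicts $p_{t+1}$ exactly.
By~\eqref{e:ridge}, its loss on the last coordinate is at most
$\sum_{t<T}\sigma^2/(1+\ell_t)$. Using $\ell/(1+\ell)\ge\ln(1+\ell)-\ell^2$ and
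$\prod_{t<T}(1+\ell_t)=\det(\Sigma_T/\mu)$, we find that the regret is at least
\[
\sigma^2\Big(\sum_{t<T}\frac{\ell_t}{1+\ell_t}-2\Big)
\ge\sigma^2\Big(\ln\det(\Sigma_T/\mu)-\sum_{t\ge0}\ell_t^2-2\Big)
\ge\sigma^2\nu_*\ln T-O(1).
\]
The last step is Lemma~\ref{l:design}, and the $O(1)$ depends on neither $T$ nor the
learner. Let $T\to\infty$, and then let $\sigma\uparrow C_\xi$.
\end{proof}

\subsection{The additive term}

\begin{proof}[Proof of Theorem~\ref{t:lower}(b)]
Let $k=\lfloor d/(r+1)\rfloor$. We use $k(r+1)$ coordinates, pad with zeros, and
take $x_0$, $B$ and the inputs to be zero. Let $\Pi$ be the cyclic shift
$\e_i\mapsto\e_{i+1}$ of $\R^k$. For $p=(p^{(1)};\dots;p^{(r)})\in(\R^k)^r$, define
\[
(Mp)^{(1)}=\Pi p^{(1)},\qquad(Mp)^{(j)}=\Pi p^{(j)}+p^{(j-1)}\quad(j\ge2),\qquad
Wp=\diag(\chi_1,\dots,\chi_k)\,p^{(r)},
\]
where the $\chi_i$ are independent uniform signs. Diagonalizing $\Pi$ shows that $M$
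is unitarily similar to a Jordan matrix with one block of size $r$ at each $k$th
root of unity. The matrix $A$ in~\eqref{e:embed} satisfies
$\nm{A}_F^2\le2kr+2k\le2d$.

Let $a=C_\xi/\sqrt2$. Put $g_t=(a\Pi^{t-1}\e_1;0;\dots;0)$ for $1\le t\le r+k-1$,
and $g_t=0$ afterwards. The perturbation $\xi_t=(g_t;Wg_t)$ has norm at most
$C_\xi$. We have $q_t=Wp_t$, and by Pascal's rule
\[
p_t^{(j)}=a\binom tj\Pi^{t-j}\e_1\qquad(0\le t\le r+k-1).
\]
Thus $q_t=0$ for $t<r$, and $q_{r+i-1}=a\binom{r+i-1}{r}\chi_i\e_i$ for
$1\le i\le k$. No earlier state depends on $\chi_i$. Since $r+k-1\le d\le T$, the
learner's expected loss is at least
\[
a^2\sum_{i=1}^k\binom{r+i-1}{r}^2\ge\frac{a^2}{(r!)^2}\sum_{i=1}^ki^{2r}
\ge\frac{C_\xi^2\,k^{2r+1}}{(4r+2)(r!)^2}.
\]
The true system loses at most $dC_\xi^2$. Some choice of signs therefore gives the
stated regret.
\end{proof}

\section{Proof of Theorem~\ref{t:ols} (unweighted least squares)}\label{a:ols}

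\begin{proof}[Proof of (a)]
Take $h=T^{-1/(2r+2)}\le1/(4d)$. Then $\Gamma^2/(\mu h^{2r})=dh$, so by
Lemma~\ref{l:lev} every leverage is at most $4dh\le1$. By~\eqref{e:ridge}, the loss
of OLS is at most $(1+4dh)(\mu R^2+\sum_t\nm{\xi_t}^2)$. Its regret is thus at most
$2\mu R^2+4dhTC_\xi^2$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of (b)]
Let $A=\diag(J_1,0)$, where $J_1$ is the Jordan block of size $r$ with eigenvalue
$1$. Write $x_t=(p_t;q_t)\in\R^r\times\R$, and note that $A\e_1=\e_1$.

Suppose first that $\mu\ge T^\alpha$. Take $x_t=\e_1$ for all $t$, with no
perturbations. The error of OLS in round $t$ has norm $\mu/(\mu+t)$, which is at
least $1/2$ for $t\le\mu$. So the regret is at least $T^\alpha/4$.

Now suppose that $\mu<T^\alpha$. Put
\[
T_0=\lfloor T/4\rfloor,\qquad k=\lceil2T^{1/(2r+2)}\rceil,\qquad
\delta=\sqrt{\mu/T_0},\qquad L=2^{1-r}k^r .
\]
For $T$ large in terms of $r$, we have $\delta\le1$ and $(r+1)k\le T_0$. Also
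$kL^2\ge8T^\alpha\ge8\mu$.

\emph{The trajectory.} Define scalars $g_t$ by
\[
\sum_tg_t\zeta^t=2^{1-r}\frac{(1-\zeta^k)^r}{1-\zeta}
=2^{1-r}(1+\zeta+\dots+\zeta^{k-1})(1-\zeta^k)^{r-1}.
\]
Then $|g_t|\le1$, and $g_t=0$ for $t\ge rk$. Let $\pi_t=J_1\pi_{t-1}+g_t\e_r$ for
$t\ge0$, with $\pi_t=0$ for $t<0$. Its coordinate of depth $j$ has generating
function $2^{1-r}\zeta^{j-1}(1-\zeta^k)^r/(1-\zeta)^{j+1}$. For $j<r$ this is a
polynomial of degree less than $rk$. For $j=r$ it is $(1-\zeta)^{-1}$ times a
polynomial of degree less than $rk$ whose value at $1$ is $L$. Hence $\pi_t=L\e_1$
for $t\ge rk$.

Set $p_t=\delta\e_1+\pi_{t-2T_0}$. Set $q_t=1$ for odd $t<2T_0$, and $q_t=0$
otherwise. The perturbations of $q$ and of $p$ occur at different times, so each
$\xi_t$ has norm at most $1$. The true system loses at most $T_0+rk$.

\emph{The loss on the last coordinate.} Let
$\Sigma_t=\mu I+\sum_{s<t}x_sx_s^\top$ and $\ell_t=x_t^\top\Sigma_t^{-1}x_t$. Let
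$f_t$ be the error of OLS in predicting $q_{t+1}$, and put $D_t=f_t^2/(1+\ell_t)$.
For $t\ge2T_0$ we have $q_{t+1}=0$ and $\sum_{s<t}q_{s+1}x_s=T_0\delta\e_1=:b$, so
$f_t=b^\top\Sigma_t^{-1}x_t$. Define
\[
\Phi_t=b^\top\Sigma_t^{-1}b=T_0\,\mu\,(\Sigma_t^{-1})_{11}\le T_0 .
\]
The Sherman--Morrison formula and Cauchy--Schwarz give
\begin{equation}\label{e:drop}
D_t=\Phi_t-\Phi_{t+1},\qquad D_t\le f_t^2\le\Phi_t\ell_t\le T_0\ell_t
\qquad(t\ge2T_0).
\end{equation}
OLS treats the output coordinates separately. Applying~\eqref{e:ridge} to the last
one gives $\sum_{t<T}D_t=\sum_{t<T}q_{t+1}^2-\Phi_T=T_0-\Phi_T$. Therefore
\begin{equation}\label{e:loss}
\sum_{t<T}f_t^2=T_0-\Phi_T+\sum_{t<T}\ell_tD_t .
\end{equation}

\emph{The fall of $\Phi_t$.} Since $(\Sigma_{2T_0})_{11}=\mu+2T_0\delta^2=3\mu$ and
$(\Sigma^{-1})_{11}\ge1/\Sigma_{11}$, we have $\Phi_{2T_0}\ge T_0/3$. For
$t=2T_0+rk+i$ with $i\ge1$, we have $\Sigma_t\succeq\mu I+iL^2\e_1\e_1^\top$, and so
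\[
\Phi_t\le\frac{T_0\mu}{iL^2}\le\frac{T_0k}{8i}.
\]
At $t=T$ we have $i\ge T_0$, which gives $\Phi_T\le k$. Taking $i=k$ shows that
$\Phi_t$ falls by at least $T_0/3-T_0/8\ge T_0/5$ during the $(r+1)k$ rounds that
begin at $2T_0$. By~\eqref{e:drop} and Cauchy--Schwarz over these rounds,
\[
\sum_{t<T}\ell_tD_t\ge\frac1{T_0}\sum_{t=2T_0}^{2T_0+(r+1)k-1}D_t^2
\ge\frac{T_0}{25(r+1)k}.
\]
By~\eqref{e:loss}, the regret is at least $T_0/(25(r+1)k)-(r+1)k$. The first term is
of order $T^\alpha$, and the second is of the smaller order $T^{1-\alpha}$. Neither
depends on $\mu$.
\end{proof}

\section{Proof of Theorem~\ref{t:partial} (partially observed system)}
\label{a:partial}

Let $\Gamma_o=\max\{1,\,C_CC_AG+C_\eta+C_u\}$.

\paragraph{Bounding the regularizer.}
Parts (ii) and (iii) of Lemma~\ref{l:filter} give
$\nm{o_t-\sum_{k\ge1}a_ko_{t-k}}\le\Gamma_oh^{-r}$ for every integer $t$. The same
coefficients serve for all $H$ entries of the window, so
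$\nm{z_t-\sum_{k=1}^ta_kz_{t-k}}\le\sqrt H\,\Gamma_oh^{-r}$. By Lemma~\ref{l:cs},
the conclusion of Lemma~\ref{l:lev} holds with $\sqrt H\,\Gamma_o$ in place of
$\Gamma$. The argument for~\eqref{e:mu} now gives $\mu_t\le16H\Gamma_o^2(8d)^{2r}$.

\paragraph{Bounding the determinant.}
We have $\nm{A^k}\le C_A\sum_{l<r}\binom kl\le C_A(k+1)^{r-1}$, so
$\nm{o_t}\le\Gamma_oT^r$ for $t<T$. By the AM--GM inequality,
\[
\ln\det\Big(I+2\sum_{t<T}z_tz_t^\top\Big)\le H(n+m)\ln(1+2\Gamma_o^2T^{2r+1}).
\]

\paragraph{Truncating the comparator.}
This step is standard; compare~\cite{PZ}. Fix $L\in\mathcal L_{\kappa,\gamma}$ and
put $A_L=A-LC$. The estimation error satisfies
$x_{t+1}-\hat x_{t+1}=A_L(x_t-\hat x_t)+\xi_{t+1}-L\eta_t$. Hence
\[
\nm{y_t-\hat y_t^L}\le D:=C_\eta+\kappa C_C\big(C_0+(C_\xi+\kappa C_\eta)/\gamma\big).
\]
Unrolling the predictor gives $\hat y^L_{t+1}=\sum_{k\ge0}\Theta^{(k)}o_{t-k}$, where
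$\Theta^{(k)}=CA_L^k(L,B)$. With $C_1=\kappa C_C(\kappa+C_B)$, we have
$\nm{\Theta^{(k)}}\le C_1(1-\gamma)^k$. The matrix
$\Theta=(\Theta^{(0)},\dots,\Theta^{(H-1)})$ has $n$ rows, so
$\nm{\Theta}_F^2\le nC_1^2/\gamma$. By the choice of $H$, for $t<T$,
\[
\nm{\Theta z_t-\hat y^L_{t+1}}\le\frac{C_1\Gamma_oT^re^{-\gamma H}}{\gamma}
\le\frac ET,\qquad E:=\frac{C_1\Gamma_o}{\gamma}.
\]
The residuals of $\Theta$ are thus at most $D+E$. Its total loss exceeds that of the
Luenberger predictor by at most $2DE+E^2\le(D+E)^2$.

\paragraph{Finishing the proof.}
By Lemma~\ref{l:reg}, the regret against $L$ is at most
\[
\frac{16\,nH\Gamma_o^2C_1^2(8d)^{2r}}{\gamma}
+(D+E)^2\Big[1+2H(n+m)\ln(1+2\Gamma_o^2T^{2r+1})\Big],
\]
which has the stated form. \qed

\section{Open questions}\label{a:open}

\begin{enumerate}
\item \emph{What is the exact minimax constant?} For $m\ge1$,
Theorem~\ref{t:lower}(a) leaves an additive gap of at most $2r+1$. The gap comes
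from the one coordinate that our construction reserves for the labels.
\item \emph{How large is the additive term when $r$ is comparable to $d$?} Our
bounds agree for fixed $r$, but Theorem~\ref{t:lower}(b) gives nothing for a system
that consists of a few large blocks.
\item \emph{Can an efficient learner achieve $O(\ln T)$ under partial observation?}
The second logarithm in Theorem~\ref{t:partial} comes from the window length. We do
not have a matching lower bound in that setting.
\end{enumerate}

\end{document}
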